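\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}

\title{Indices or Anything: A Dichotomy for Multi-Armed Bandits with Recursive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Urgun (2026) derive a rested bandit from preferences over local schedules and state that the max-index rule is optimal for all monotone, cash-additive continuation aggregators. The statement fails in that generality. We determine what holds in its place, keeping their finite state spaces and geometric discounting. A one-strand condition identifies the largest class of strands that contains the expected-utility strands and on which the rule is optimal. The main result is a dichotomy. Fix such an aggregator and a partial order by which branches must be ranked. If the aggregator is linear on continuation values that respect the order, the optimal policies are exactly the index policies. Otherwise, every priority rule for finitely many finite acyclic projects is uniquely optimal in some bandit that refines those projects by intermediate steps, with the indices in any prescribed order. Choquet preferences retain the index theorem when branches are totally ranked. Multiplier preferences, however close to expected utility, are consistent with every such rule.
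\end{abstract}

\section{Introduction}

A lawyer has several cases open. A case moves only on the days she works on it, and what she learns from one tells her nothing about the others. Each morning she must pick a file. If she maximizes discounted expected utility, her choices have a simple structure. Every case receives a score computed from that case alone, and she picks the highest score. Her choice between two files then cannot depend on the state of a third, and her priorities cannot run in a circle.

Now suppose that she distrusts her forecasts, or gives extra weight to the worst ruling a court might make. The cases are still separate, and she can still compute for each the price of time at which she would set it aside. How much of the structure survives?

\citet{CU} give a framework for this question. They start from preferences over the possible unfoldings of one responsibility, which they call a strand. Their axioms yield a recursive representation with a monotone, cash-additive continuation aggregator. Their Bandit Representation and Index Theorem then places several strands in one calendar and asserts that a strand with the highest index should always be advanced. The Bellman equation and the construction of the index in that theorem are correct. The optimality assertion is not, as Example~\ref{ex} below shows and as earlier work on robust bandits would lead one to expect.

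A counterexample leaves open what the hypotheses do imply. Some other index might work. Failing that, priorities might at least be acyclic, or obey some weaker restriction. Demand theory faced a similar question when it asked which properties of individual demand survive aggregation, and the answer of Sonnenschein, Mantel and Debreu was that almost none do. We ask the question for aggregation over strands.

Our first theorem repairs the index theorem. It gives a condition on a single strand, stated through lotteries over the price of time. If all strands satisfy the condition, the max-index rule is optimal. If a strand violates it, the rule fails against some expected-utility rival. The condition therefore cannot be weakened on any domain that includes the classical strands.

The second theorem is the main result. In applications the branches of a strand often come ranked: good news is better than no news, and a large prize is better than a small one. We describe a class of strands by its aggregators together with the rankings its branches must respect. There are then just two possibilities. If each aggregator is linear on the continuation values that respect its ranking, the optimal policies are exactly the index policies. If one of them is not, that aggregator alone generates every priority rule. More precisely, take finitely many projects, each described by a finite acyclic diagram, and any rule that names a project at each profile of positions. We insert intermediate steps and choose utilities so that every optimal policy follows the rule from every profile. The indices of the positions can be put in any order, independently of the rule.

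The dividing line separates familiar models. With unranked branches, only expected utility is on the index side. With totally ranked branches, the aggregators on the index side for every ranking are exactly the Choquet integrals. This covers good-news learning and Pandora boxes under rank-dependent preferences. Multiplier preferences are on the other side for every ranking and every positive concern for robustness.

The mechanism is that a nonlinear aggregator lets a frozen strand read the calendar. Suppose a branch affects both an immediate payment and a payment that will be collected only after all other work is done. The weight on the second payment depends on how much work remains. A linear aggregator values the two payments separately, and the order of work has no effect on the total. A nonlinear one does not. We show that finitely many such steps can produce any small reward that depends on the amount of remaining work, and we arrange for that amount to reveal the position of every project.

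Section~\ref{sec:model} sets out the model. Section~\ref{sec:index} gives the corrected index theorem, Section~\ref{sec:dich} the dichotomy, and Section~\ref{sec:cases} the special cases. Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\subsection{Literature}

The classical index theorem is due to \citet{GJ}. Our sufficiency argument is the verification method of \citet{Whittle}, with the value written as an expected maximum of independent random prices, as in \citet{Weber} and \citet{KWW}. For bandit superprocesses, in which each arm has its own controls, Whittle gave a one-arm sufficient condition for index optimality, and \citet{Glazebrook} studied its necessity. Theorem~\ref{thm:index} is in that tradition. It applies to aggregators that need be neither convex nor concave.

The closest work concerns robust bandits. \citet{CG} define the index for rectangular max--min preferences and show that it need not give an optimal policy. \citet{KL} study relative-entropy penalties, where the index policy is again suboptimal in general. \citet{CT} recover a Gittins theorem under coherent nonlinear expectations by relaxing the notion of optimality, and \citet{Li} obtains index results in a particular multiple-priors model. The bare failure of the index rule under ambiguity is thus known. Indices can also fail for other reasons, such as switching costs \citep{BS} or, in bundle search, a violation of gross substitutes \citep{Choi}. Theorem~\ref{thm:dich} says more than that an index fails on some instance: for each aggregator on the wrong side of the line, it produces every rule.

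The model for that conclusion is the work of \citet{Sonnenschein}, \citet{Mantel} and \citet{Debreu} on excess demand, and of \citet{BM} on policy functions in growth models. In the latter, the return function can be designed jointly in all state variables. Here each utility depends on one strand only, and the discount factor and aggregator are fixed in advance.

Two ideas from decision theory are also used. Monotone problems under ambiguity often reduce to problems with a single worst-case prior \citep{Riedel}, and a Choquet integral is linear on each comonotonic cone \citep{Schmeidler}. These underlie the first half of the dichotomy. \citet{Strzalecki} shows that discounting and nonlinear aggregation together make the timing of resolution matter in most recursive ambiguity models. The second half exploits a related interaction.

\section{A Model of Strands and Calendars}\label{sec:model}

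We take the representation of \citet{CU} as given. Fix $\beta\in(0,1)$. An \emph{aggregator} is a map $\rho:\R^n\to\R$ that is weakly increasing and satisfies
\[
\rho(0)=0,\qquad \rho(v+c\1)=\rho(v)+c\quad\text{for all }v\in\R^n,\ c\in\R .
\]
Such a map is $1$-Lipschitz in the sup norm $\|\cdot\|$.

\begin{definition}[Strand]
A strand consists of a finite state space $S$, a utility $u:S\to\R$, and an aggregator $\rho^x$ on $\R^S$ for each $x\in S$. Its one-step operator is
\[
Tv(x):=u(x)+\beta\rho^x(v).
\]
It is an expected-utility strand if every $\rho^x$ is linear. A state $x$ is certain if $\rho^x(v)=v(y)$ for some fixed successor $y$.
\end{definition}

Suppose $N\ge2$ strands share a calendar. In each period one is advanced and the others stay where they are. At a product state $x=(x_1,\ldots,x_N)$ the value satisfies
\begin{equation}\label{eq:bellman}
V(x)=\max_i Q_i(x),\qquad Q_i(x):=T_i\bigl[V(\cdot,x_{-i})\bigr](x_i).
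\end{equation}
The right-hand side defines a monotone $\beta$-contraction, so $V$ is unique. Strand $i$ is \emph{optimal} at $x$ if $Q_i(x)=V(x)$. A policy is optimal if it always advances an optimal strand.

For one strand and a price of time $\lambda\in\R$, define $V^\lambda\in\R^S$ and the index $\Lambda$ by
\begin{equation}\label{eq:one}
V^\lambda=\max\Bigl\{\frac{\lambda}{1-\beta},\,TV^\lambda\Bigr\},\qquad
\Lambda(x):=\inf\Bigl\{\lambda:V^\lambda(x)=\frac{\lambda}{1-\beta}\Bigr\}.
\end{equation}
We say that \emph{the max-index rule is optimal} if, at every product state, every strand that maximizes $\Lambda_i(x_i)$ is optimal. Theorem 2 of \citet{CU} asserts this for all strands.

\begin{example}\label{ex}\upshape
Let $\beta=1/2$. Strand 1 pays $0$ in its initial state $x$ and then has two branches, aggregated by the minimum. One pays $11$ forever. The other pays $19$ once and nothing afterwards. Strand 2 pays $6$ once and nothing afterwards, so its index is $6$. For $0\le\lambda\le11$ we have $TV^\lambda(x)=\frac12\min\{22,19+\lambda\}$, which equals $2\lambda$ at $\lambda=11/2$. So strand 2 has the higher index. Yet
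\[
Q_1=\tfrac12\min\{22,\,19+3\}=11,\qquad Q_2=6+\tfrac14\min\{22,19\}=10.75 .
\]
\end{example}

The proof in \citet{CU} constructs, for each $\lambda$, a supersolution of \eqref{eq:bellman}. It shows that a max-index move attains this supersolution at the current state when $\lambda$ is suitably chosen. But the suitable $\lambda$ changes with the state, so these one-step equalities do not combine into an equality for the policy.

\section{Price Lotteries and the Index}\label{sec:index}

The index compares a strand with a constant price. The other strands do not offer a constant price, because their attractiveness changes as they are used. In the classical model they act like a random price, and the condition below asks that a strand treat random prices as it does in that model.

A \emph{price lottery with ceiling $m$} is a compactly supported probability measure $\mu$ on $(-\infty,m]$ with $\mu(\{m\})\ge1-\beta$. Write
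\[
V^\mu:=\int V^\lambda\,d\mu(\lambda).
\]
The required atom reflects the fact that a rival, once chosen, is used for at least one period.

\begin{assumption}[PL: consistency with price lotteries]
For every price lottery $\mu$ with ceiling $m$ and every state $x$,
\[
TV^\mu(x)\le V^\mu(x),\qquad\text{with equality if }\Lambda(x)\ge m .
\]
\end{assumption}

For a degenerate lottery, PL restates \eqref{eq:one}. Expected-utility strands satisfy PL because $T$ commutes with averaging. The condition involves no other strand.

\begin{theorem}[The domain of the index theorem]\label{thm:index}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If every strand satisfies PL, the max-index rule is optimal. Moreover, for each $i$ and $x_i$ there is a random variable $Z_i(x_i)$, whose law is determined by
\[
(1-\beta)V_i^\lambda(x_i)=\E\max\{Z_i(x_i),\lambda\}\quad\text{for all }\lambda,
\]
and, taking these variables independent across strands,
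\begin{equation}\label{eq:value}
V(x)=\frac1{1-\beta}\,\E\max_i Z_i(x_i).
\end{equation}
\item If a strand violates PL, there is an expected-utility strand such that, at some state of the resulting two-strand problem, the strand with the strictly higher index is not optimal.
\end{enumerate}
\end{theorem}

Hence, among classes of strands that contain the expected-utility strands, there is a largest one on which the max-index rule is always optimal, and PL describes it. For part (i), PL makes $V^\lambda$ convex in $\lambda$, which produces the random prices, and it makes \eqref{eq:value} solve the Bellman equation. For part (ii), we build rivals whose index is tied with that of the strand. At a tie both moves must be optimal, and the resulting equalities pin down the two-strand value.

\section{Ranked Branches and the Dichotomy}\label{sec:dich}

We now pass from individual strands to the preferences that generate them. Let $\rho$ be an aggregator on $\R^n$ and $\preceq$ a partial order on the branches $\{1,\ldots,n\}$. Call $(\rho,\preceq)$ a \emph{type}, and put
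\[
K:=\{v\in\R^n: v(a)\le v(b)\text{ whenever }a\preceq b\}.
\]
This is a closed convex cone with nonempty interior $K^\circ$. If no two branches are comparable, then $K=\R^n$.

\begin{definition}[Ranked states and flat types]\label{def:type}
A state $x$ has type $(\rho,\preceq)$ if it has successors $y_1,\ldots,y_n$ such that $\rho^x(v)=\rho(v(y_1),\ldots,v(y_n))$ and
\[
V^\lambda(y_a)\le V^\lambda(y_b)\qquad\text{for all }\lambda\text{ whenever }a\preceq b .
\]
The type is flat if $\rho$ agrees on $K$ with a linear function.
\end{definition}

A higher branch must thus be at least as good at every price of time. This is often easy to check. If $S$ is partially ordered and $T$ maps increasing functions to increasing functions, then value iteration shows that every $V^\lambda$ is increasing. A certain state has a flat type with $n=1$.

Next we describe the behavior to be explained. A \emph{diagram} is a finite set $X$ of at least two nodes, one of them a terminal node $\dagger$, together with a successor $\xi a\in X$ for each $\xi\ne\dagger$ and each branch $a\in\{1,\ldots,n\}$, with no cycles. Chains and finite trees are examples, once the leaves of a tree are merged. Given diagrams $X_1,\ldots,X_N$, a \emph{priority rule} is any function $\pi$ that assigns to each profile $\xi=(\xi_1,\ldots,\xi_N)\ne(\dagger,\ldots,\dagger)$ a project $i$ with $\xi_i\ne\dagger$.

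\begin{definition}[Refinement and implementation]
A strand refines a diagram if some of its states, called junctions, are labelled by nodes so that the following hold. Every node labels at least one junction. A junction labelled $\xi\ne\dagger$ has $n$ branches, and every path leaving it by branch $a$ reaches another junction, the first one being labelled $\xi a$. The steps between consecutive junctions form a stage.

Strands that refine $X_1,\ldots,X_N$ implement $\pi$ if, from every product of junctions with labels $\xi\neq(\dagger,\ldots,\dagger)$, every optimal policy advances strand $\pi(\xi)$, and no other, until that strand reaches its next junction.
\end{definition}

The diagram records the milestones that an observer sees, and the strand fills in the work between them. Implementation is required from all profiles and along all branches, including profiles that the rule itself never visits. Call a strand \emph{stopped} if every path reaches an absorbing state of utility zero within a bounded number of steps.

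\begin{theorem}[Indices or anything]\label{thm:dich}
Fix $\beta\in(0,1)$ and a set $\mathcal T$ of types. Consider the strands in which every state is certain or has a type in $\mathcal T$.
\begin{enumerate}[label=(\roman*)]
\item Suppose every type in $\mathcal T$ is flat. Then all these strands satisfy PL. In every problem formed from them, a strand is optimal at a product state if and only if it has a maximal index there.
\item Suppose some $(\rho,\preceq)\in\mathcal T$, with $n$ branches, is not flat. Take any $N\ge2$, any diagrams $X_1,\ldots,X_N$ with $n$ branches, any priority rule $\pi$, and any scores $\sigma_i:X_i\setminus\{\dagger\}\to\R$. Then there are stopped strands, all of whose states are certain or of type $(\rho,\preceq)$, that refine the diagrams and implement $\pi$. Moreover, for some $\lambda^*\in\R$ and $\varepsilon>0$, every junction of strand $i$ labelled $\xi\ne\dagger$ has index $\lambda^*+\varepsilon\sigma_i(\xi)$.
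\end{enumerate}
\end{theorem}

In case (i), every implementable rule is an index rule: choose one junction for each node and use its index as the score. In case (ii), no restriction on priority rules remains. The choice between two projects can depend arbitrarily on the positions of the others. With two projects, one can have
\[
\pi(\xi,\zeta)=\pi(\xi',\zeta')=1,\qquad \pi(\xi,\zeta')=\pi(\xi',\zeta)=2,
\]
which no ranking of the four nodes can produce. Since $\pi$ and $\sigma$ are chosen independently, it can also be uniquely optimal at every profile to advance the unfinished project with the \emph{lowest} index. All of this occurs with one aggregator shared by all strands, and within the stopped domain on which \citet{CU} impose their axioms.

Here is the idea of the construction. Each stage is divided into rounds of equal length. In a round, the branches determine immediate payments and also credits to an account. The account is paid out at the end of the strand, in a step so unattractive that it is postponed until all strands have finished their rounds. If $k$ rounds remain in the whole calendar after the current one, the aggregator is therefore applied to vectors of the form
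\[
e+\delta^k w,
\]
where $e$ is the immediate payment, $w$ is the credit, and $\delta$ is the discount factor per round. If $\rho$ is not linear on $K$, small changes in the immediate payments can change the value of the round by any small function of $k$. This is Lemma~\ref{lem:open}. A stationary, rested strand can thus be given a reward that depends on the calendar.

It remains to make the calendar informative. We choose stage lengths so that the total number of remaining rounds, written in a suitable base, lists the current node of every project. Each strand then charges a small penalty for starting a stage at exactly those totals at which $\pi$ selects another strand. A small deposit, refunded at the end of a stage, discourages interruptions.

\section{Special Cases}\label{sec:cases}

To apply Theorem~\ref{thm:dich}, one only has to decide whether a type is flat. We do so for the models considered by \citet{CU}.

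\subsection{Subjective expected utility}

A linear aggregator is flat for every order, so Theorem~\ref{thm:dich}(i) contains the Gittins--Jones theorem for finite state spaces. When branches are unranked, $K=\R^n$ and the linear aggregators are the only flat ones. On the unrestricted domain, therefore, any single nonlinear aggregator suffices to implement every priority rule.

\subsection{Variational preferences}

Let $\Delta$ be the set of probability vectors on the branches. Let
\begin{equation}\label{eq:var}
\rho(v)=\min_{p\in\Delta}\{p\cdot v+\alpha(p)\},
\end{equation}
where $\alpha:\Delta\to[0,\infty]$ is lower semicontinuous with minimum zero \citep{MMR}. Max--min preferences are the case in which $\alpha$ takes only the values $0$ and $\infty$.

\begin{proposition}[Least favorable priors]\label{prop:var}
For the aggregator \eqref{eq:var}, the type $(\rho,\preceq)$ is flat if and only if there is $p^*\in\Delta$ with $\alpha(p^*)=0$ such that
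\[
p\cdot v\ge p^*\cdot v\qquad\text{for all }v\in K\text{ and all }p\text{ with }\alpha(p)<\infty .
\]
In particular, let $n\ge2$, let $q\in\Delta$ have full support, and let $0<\kappa<\infty$. Then the multiplier aggregator $\rho(v)=-\kappa\log\sum_aq(a)e^{-v(a)/\kappa}$ is not flat for any order.
\end{proposition}

The index theorem thus requires a penalty-free prior that is first-order dominated by every prior the decision maker entertains. Multiplier preferences converge to expected utility as $\kappa\to\infty$, yet they implement every priority rule for every finite $\kappa$.

\subsection{Rank-dependent and Choquet preferences}

\begin{proposition}[Totally ranked branches]\label{prop:choquet}
An aggregator is flat for every total order of its branches if and only if it is a Choquet integral with respect to a normalized capacity. Consequently, the max-index rule is optimal for all strands built from certain states and from $\rho$ with totally ranked successors if and only if $\rho$ is a Choquet integral. For any other $\rho$, such strands implement every priority rule.
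\end{proposition}

Both halves of the dichotomy are relevant to a Choquet integral that is not additive. It yields index policies when successors are totally ranked and arbitrary rules when they are left unranked.

\subsection{Good-news learning and Pandora boxes}

In a \emph{good-news strand}, every state that is not certain has two successors, one of which is absorbing and has the highest utility in the strand. In a \emph{Pandora strand}, every successor of a state that is not certain is absorbing.

\begin{corollary}\label{cor:app}
The max-index rule is optimal, and \eqref{eq:value} holds, for any collection of Pandora strands with Choquet aggregators and good-news strands with positively homogeneous aggregators. The aggregators may differ across states and strands.
\end{corollary}

The second class includes max--min and $\alpha$-max--min preferences. For these strands, the conclusion of \citet{CU} is correct without expected utility.

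\section{Conclusion}\label{sec:conc}

Cash additivity gives each strand a well-defined price at which it is put on hold. For those prices to govern the calendar, strands must also be consistent with lotteries over prices. For classes defined by aggregators and branch rankings, there is no intermediate case: either the prices determine the optimal policy, or every priority rule can be implemented with the prices in any order.

The negative half has limits. It concerns acyclic diagrams, it adds many intermediate states, and the preference for the prescribed rule may be slight. It says nothing about the size of the loss from using indices. It also leaves open which rules can arise when the number of states is bounded or when all states are observed and recurrent. Those are the settings in which nonlinear preferences may still restrict priorities.

\appendix

\section{Proof of the Index Theorem}

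We use the following comparison principle. If $F$ is a monotone contraction and $Fv\le v$, then iterating $F$ shows that its fixed point is at most $v$.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\|V^\lambda-V^{\lambda'}\|\le|\lambda-\lambda'|/(1-\beta)$, and $V^\lambda$ does not depend on $\lambda$ for $\lambda\le\min u$.
\item The function $g_x(\lambda):=\lambda/(1-\beta)-TV^\lambda(x)$ is continuous, and $g_x(\lambda')-g_x(\lambda)\ge\lambda'-\lambda$ for $\lambda'\ge\lambda$. Its unique zero is $\Lambda(x)$, and $V^\lambda(x)-TV^\lambda(x)=\max\{g_x(\lambda),0\}$.
\item Changing all utilities by at most $c$ changes each of $V$, $Q_i$, $V^\lambda$, $TV^\lambda$ and $\Lambda$ by at most $c/(1-\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply the comparison principle at price $\lambda'$ to $V^\lambda+|\lambda-\lambda'|/(1-\beta)$, and then exchange the prices. The fixed point of $T$ is at least $\min u/(1-\beta)$, so it solves \eqref{eq:one} for $\lambda\le\min u$. By (a), $TV^\lambda(x)$ is $\beta/(1-\beta)$-Lipschitz in $\lambda$, which together with \eqref{eq:one} gives (b). For (c), apply the comparison principle to $V+c/(1-\beta)$ and $V^\lambda+c/(1-\beta)$. The bounds for $Q_i$ and $TV^\lambda$ follow, and (b) then gives the bound for $\Lambda$.
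\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}(i)]
Consider one strand satisfying PL. For $l<m$, let $\mu$ put mass $1-\beta$ on $m$ and mass $\beta$ on $l$, and let $\bar\lambda$ be its mean. Then $V^\mu\ge\bar\lambda/(1-\beta)$, and $V^\mu\ge TV^\mu$ by PL. The comparison principle gives
\[
V^{(1-\beta)m+\beta l}\le(1-\beta)V^m+\beta V^l .
\]
It follows that the continuous function $f(\lambda):=(1-\beta)V^\lambda(x)$ is convex. Otherwise it would lie strictly above one of its chords throughout the interior of some interval $[l,m]$, with equality at the endpoints, contradicting the display.

By Lemma~\ref{lem:basic}, $f$ is constant for low $\lambda$, is $\beta$-Lipschitz on $(-\infty,\Lambda(x)]$, and equals $\lambda$ on $[\Lambda(x),\infty)$. Its right derivative is therefore the distribution function of a price lottery with ceiling $\Lambda(x)$. Let $Z(x)$ have this law. Then $f(\lambda)=\E\max\{Z(x),\lambda\}$, since both sides are convex, have the same right derivative, and agree for large $\lambda$.

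Let $W(x)$ be the right-hand side of \eqref{eq:value}. Fix $i$ and $x_{-i}$, and let $\mu$ be the law of $\max_{h\ne i}Z_h(x_h)$. This is a price lottery with ceiling $m=\max_{h\ne i}\Lambda_h(x_h)$, and independence gives $W(\cdot,x_{-i})=V_i^\mu$. By PL,
\[
T_i\bigl[W(\cdot,x_{-i})\bigr](x_i)\le W(x),\qquad\text{with equality if }\Lambda_i(x_i)\ge m .
\]
So $W$ solves \eqref{eq:bellman}, and every max-index strand attains the maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}(ii)]
Fix a strand. A \emph{rival} $z$ is an expected-utility strand with a designated current state. Let $v_z\in\R^S$ be the value of the two-strand problem, as a function of the state of the fixed strand. We show that if the max-index rule is optimal against every rival, then PL holds. This suffices. If the rule fails only at a tie, adding a small constant of the appropriate sign to the rival's utilities breaks the tie in favor of the suboptimal strand. That strand remains suboptimal by Lemma~\ref{lem:basic}(c).

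Let $C_m$ be the convex hull of the vectors $v_z$ over rivals with index at most $m$. The rival that pays $\lambda$ forever has index $\lambda$. Its value vector is $V^\lambda$, because $V^\lambda=\max\{TV^\lambda,\lambda+\beta V^\lambda\}$. In particular, $V^m\in C_m$.

Take $v=\sum_kp_kv_{z_k}\in C_m$, where the $z_k$ have index at most $m$. Let $z$ be the rival that pays $m$ once and then moves to $z_k$ with probability $p_k$. By Lemma~\ref{lem:basic}(b), its index is $m$. We claim that, for every $m$ and every such $z$,
\begin{equation}\label{eq:claim}
v_z=(1-\beta)V^m+\beta v .
\end{equation}
We use induction on the number of states with index above $m$.

If $\Lambda(x)\le m$, advancing the rival is optimal, so $v_z(x)=m+\beta v(x)$. Since $(1-\beta)V^m(x)=m$, the claim holds at $x$.

Now let $l:=\Lambda(x)>m$. Fewer states have index above $l$, so the claim holds at level $l$. For any $w\in C_l$, the corresponding rival thus has value vector $(1-\beta)V^l+\beta w$. Its index is tied with that of $x$, so advancing the fixed strand at $x$ is optimal. Hence
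\[
T\bigl[(1-\beta)V^l+\beta w\bigr](x)=l+\beta w(x)\qquad\text{for all }w\in C_l .
\]
Since $T$ is a $\beta$-contraction, it follows that
\[
|w(x)-w'(x)|\le\beta\|w-w'\|\qquad\text{for all }w,w'\in C_l .
\]
Both sides of \eqref{eq:claim} belong to $C_m\subseteq C_l$. Their difference is therefore zero at states with index at most $m$, and at every other state it is bounded in absolute value by $\beta$ times its own norm. So it vanishes, which proves the claim.

Finally, take the $z_k$ to be constant rivals. By \eqref{eq:claim}, $V^\mu=v_z$ for a rival $z$ of index $m$ whenever $\mu$ is a finitely supported price lottery with ceiling $m$. The Bellman equation gives $TV^\mu\le V^\mu$. Optimality of the max-index rule gives equality where $\Lambda(x)\ge m$. General price lotteries follow by approximation, using Lemma~\ref{lem:basic}(a).
\end{proof}

\section{Proof of the Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(i)]
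Let $x$ have a flat type with successors $y_1,\ldots,y_n$, and let $\mu$ be a price lottery with ceiling $m$. The vectors $(V^\lambda(y_a))_a$ lie in the closed convex cone $K$, and so does their $\mu$-average. Since $\rho$ is linear on $K$, Lemma~\ref{lem:basic}(b) gives
\[
V^\mu(x)-TV^\mu(x)=\int\max\{g_x(\lambda),0\}\,d\mu(\lambda).
\]
This is zero if $m\le\Lambda(x)$, and it is at least $(1-\beta)(m-\Lambda(x))>0$ otherwise. So PL holds. By the proof of Theorem~\ref{thm:index}(i), the gap $V-Q_i$ is such an expression, with $m$ the highest index among the other strands. It vanishes exactly when strand $i$ has a maximal index.
\end{proof}

Part (ii) needs two lemmas. The first is the only place where nonlinearity is used. Its smoothing and differentiation argument is adapted from the study of ridge functions \citep{LLPS}, and its last step is a standard use of Brouwer's theorem \citep{Halkin}.

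\begin{lemma}\label{lem:open}
Let $(\rho,\preceq)$ be a type that is not flat, and let $(s_k)_{k\in I}$ be $J$ distinct nonnegative numbers. There are $e_j,w_j\in K^\circ$ and $d_j\in\R^n$, for $j=1,\ldots,J$, with the following property. Define $\Phi:\R^J\to\R^I$ by
\[
\Phi_k(\theta):=\sum_{j=1}^J\beta^j\rho(e_j+\theta_jd_j+s_kw_j).
\]
Then the image under $\Phi$ of every neighborhood of $0$ contains a neighborhood of $\Phi(0)$.
\end{lemma}

\begin{proof}
Since $\rho$ is Lipschitz, it is differentiable almost everywhere and its gradient is bounded. Let $\Omega$ be the set of $(e,w)\in K^\circ\times K^\circ$ such that $\rho$ is differentiable at $e+s_kw$ for every $k$. By Fubini's theorem, $\Omega$ has full measure in $K^\circ\times K^\circ$. We claim that the vectors
\begin{equation}\label{eq:span}
\bigl(\nabla\rho(e+s_kw)\cdot d\bigr)_{k\in I},\qquad (e,w)\in\Omega,\ d\in\R^n,
\end{equation}
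span $\R^I$.

Suppose not. Then some nonzero $(c_k)$ satisfies $\sum_kc_k\nabla\rho(e+s_kw)=0$ on $\Omega$. Let $\rho_r$ be the convolution of $\rho$ with a smooth probability density supported in the closed ball of radius $r$. Let $K_r$ be the set of points whose closed $r$-ball lies in $K^\circ$. This set is open and convex, and $K_r+K\subseteq K_r$. Convolving in $e$, and then using continuity in $w$, we obtain
\[
\sum_kc_k\nabla\rho_r(e+s_kw)=0\qquad\text{for all }e\in K_r,\ w\in K .
\]
Because the $s_k$ are distinct, their Vandermonde matrix is invertible. So $\sum_kc_ks_k^q\ne0$ for some $q\in\{0,\ldots,J-1\}$, with the convention $0^0=1$. Replace $w$ by $tw$ in the display and differentiate $q$ times at $t=0^+$. This shows that the $q$th derivative of $\nabla\rho_r$ in direction $w$ vanishes throughout $K_r$.

Thus $t\mapsto\nabla\rho_r(e+tw)$ is a polynomial on $[0,\infty)$. It is bounded, hence constant. Since $K$ has nonempty interior, any $e,e'\in K_r$ satisfy $e+w=e'+w'$ for some $w,w'\in K$. So $\nabla\rho_r$ is constant on $K_r$, and $\rho_r$ is affine there. Letting $r\to0$ shows that $\rho$ is affine on $K^\circ$, and by continuity on $K$. As $\rho(0)=0$, the type is flat. This contradiction proves the claim.

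Choose $J$ triples $(e_j,w_j,d_j)$ for which the vectors \eqref{eq:span} form a basis. Then $\Phi$ is continuous, and it is differentiable at $0$ with invertible derivative $D$. For all small $r>0$,
\[
\bigl\|\theta-D^{-1}(\Phi(\theta)-\Phi(0))\bigr\|\le r/2\qquad\text{whenever }\|\theta\|\le r .
\]
If $\|D^{-1}f\|\le r/2$, the continuous map $\theta\mapsto\theta-D^{-1}(\Phi(\theta)-\Phi(0)-f)$ sends the ball $\{\|\theta\|\le r\}$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(\theta)=\Phi(0)+f$.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose a strand is advanced through consecutive steps $0,\ldots,J$, after which a continuation value is received. For $j=1,\ldots,J$, step $j-1$ draws a branch $a_j$ and is evaluated by $\rho$. Step $J$ is certain. Suppose that along each sequence $(a_1,\ldots,a_J)$ the discounted total, including the continuation value, is
\[
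c+\sum_{j=1}^J\beta^jf_j(a_j)
\]
for fixed $c\in\R$ and $f_j\in\R^n$. Then the recursive value at step $0$ is $c+\sum_j\beta^j\rho(f_j)$.
\end{lemma}

\begin{proof}
Let $Y_j(a_1,\ldots,a_j)$ be the discounted utility of steps $0,\ldots,j-1$ plus $\beta^j$ times the recursive value at step $j$. Then $Y_J$ is the displayed total. Cash additivity gives
\[
Y_{j-1}(a_1,\ldots,a_{j-1})=\beta^j\rho\bigl(\beta^{-j}Y_j(a_1,\ldots,a_{j-1},\cdot)\bigr).
\]
By cash additivity again, each backward step replaces $f_j(a_j)$ by $\rho(f_j)$ and leaves the other terms unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(ii)]
The proof has seven steps. The first two construct the strands. The construction has parameters $\eta$, $B$ and $\varepsilon$, which are fixed in that order.

\medskip\noindent\emph{Step 1: Encoding profiles by remaining time.}
Let $H:=\max_i|X_i|$. Number the nodes of $X_i$ by $0,\ldots,|X_i|-1$ so that numbers strictly decrease along edges and $\dagger$ has number $0$. This is possible because the diagram is acyclic. Let $\ell_i(\xi_i)$ be $H^{i-1}$ times the number of $\xi_i$, and put
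\[
\ell(\xi):=\sum_i\ell_i(\xi_i),\qquad J:=H^N,\qquad\delta:=\beta^{J+1}.
\]
By uniqueness of expansions in base $H$, the map $\ell$ is injective. Its values lie in $\{0,\ldots,J-1\}$.

Apply Lemma~\ref{lem:open} with $I=\{0,\ldots,J-2\}\cup\{\infty\}$, $s_k=\delta^k$ and $s_\infty=0$. For every small $\eta>0$, we obtain $\theta^1,\ldots,\theta^N\in\R^J$ such that
\begin{equation}\label{eq:penalty}
\Phi_k(0)-\Phi_k(\theta^i)=
\begin{cases}
\eta,&\text{if }k+1=\ell(\xi)\text{ for a profile }\xi\text{ with }\pi(\xi)\ne i,\\
0,&\text{otherwise, including }k=\infty .
\end{cases}
\end{equation}
The $\theta^i$ can be taken as small as we wish by making $\eta$ small.

\medskip\noindent\emph{Step 2: The strands.}
Strand $i$ is built from \emph{rounds}. A round has steps $0,\ldots,J$ and draws branches $a_1,\ldots,a_J$, as in Lemma~\ref{lem:round}. A junction labelled $\xi_i\ne\dagger$ is step $0$ of a round. If the branch taken there is $a$, the stage lasts $\ell_i(\xi_i)-\ell_i(\xi_ia)\ge1$ rounds, including this one, and ends at a junction labelled $\xi_ia$. So exactly $\ell_i(\xi_i)$ rounds remain at a junction labelled $\xi_i$, whatever branches follow.

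For a given round, define:
\begin{itemize}
\item $\theta=\theta^i$ and $\chi=0$ if it is the first round of its stage, and $\theta=0$ and $\chi=1$ otherwise;
\item $\chi'=0$ if it is the last round of its stage, and $\chi'=1$ otherwise.
\end{itemize}
Step $0$ has utility $0$. Step $j\ge1$ has utility $e_j(a_j)+\theta_jd_j(a_j)$. Step $J$ has, in addition, the utility
\[
\beta^{-J}\bigl[B+\eta(\chi-\delta\chi')\bigr].
\]
The strand also carries an account $A_i$, to which each round adds
\[
\delta^{-1}\sum_{j=1}^J\beta^jw_j(a_j).
\]
A junction labelled $\dagger$ is a \emph{settlement}. It has utility $-iB+\beta^{1-i}A_i$ and leads with certainty to an absorbing state of utility $-(N+1)B$. We set $\chi=0$ at settlements, so $\chi'$ for a round always equals $\chi$ at the state that follows the round.

For each node of $X_i$, create a root junction with that label and a zero account. The states of strand $i$ are the local histories from these roots up to settlement, together with the absorbing state. The state space is finite, the label and the account are functions of the state, and the strand refines $X_i$.

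\medskip\noindent\emph{Step 3: The branches are ranked.}
Let $\gamma>0$ be a lower bound for $e_j(b)-e_j(a)$ over all $j$ and all $a\prec b$. It exists because $e_j\in K^\circ$. Let $y_a$ and $y_b$, with $a\prec b$, be successors of a state at step $j-1$ of a round.

First set $\eta$ and $\theta^i$ to zero. Labels then have no effect on utilities, and the same number of steps remains at $y_a$ and $y_b$. Along any common sequence of later branches, the two paths have the same aggregators and the same utilities, with two exceptions. We have $u(y_b)\ge u(y_a)+\gamma$, and the settlement is larger after $y_b$ because $w_j(b)>w_j(a)$. Backward induction gives $TV^\lambda(y_b)\ge TV^\lambda(y_a)+\gamma$ for all $\lambda$.

Restoring $\eta$ and $\theta^i$ changes utilities by at most $\max_{i,j}|\theta^i_j|\,\|d_j\|+\beta^{-J}\eta$. Fix $\eta>0$ and the $\theta^i$ so that this is at most $(1-\beta)\gamma/4$. By Lemma~\ref{lem:basic}(c),
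\begin{equation}\label{eq:ranked}
TV^\lambda(y_b)\ge TV^\lambda(y_a)+\gamma/2\qquad\text{for all }\lambda\text{ and all }B.
\end{equation}
By \eqref{eq:one}, $V^\lambda(y_b)\ge V^\lambda(y_a)$. So every branching state has type $(\rho,\preceq)$.

\medskip\noindent\emph{Step 4: Rounds are not interrupted, and settlements come last.}
Write utilities as $Bu^0+u^1$, where neither $u^0$ nor $u^1$ depends on $B$. Thus $u^0$ equals $\beta^{-J}$ at step $J$ of a round, $0$ at the other steps, $-i$ at a settlement of strand $i$, and $-(N+1)$ at an absorbing state.

Within each strand, $u^0$ depends only on the number of steps left before absorption. Since aggregators preserve constants, the problem with utilities $Bu^0$ is equivalent to one in which all states are certain. Its values and indices are proportional to $B$. In a strand with certain states, the index is the highest discounted average utility over initial segments. For $B=1$ the indices are therefore
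\[
\begin{array}{ll}
\iota:=(1-\beta)/(1-\delta)>0&\text{at step $0$ of a round},\\
\text{greater than }\iota&\text{at steps $1,\ldots,J$},\\
-i&\text{at a settlement of strand $i$},\\
-(N+1)&\text{at an absorbing state}.
\end{array}
\]
By part (i) and finiteness, there is $c>0$ such that, in the problem with utilities $Bu^0$, any strand whose index is not maximal has $V-Q_i\ge cB$. Adding $u^1$ changes values and indices by amounts bounded independently of $B$. So for large $B$, only strands whose $u^0$-index is maximal can be optimal in the actual problem.

Call a product state a \emph{pause} if every strand is at step $0$ of a round or at a settlement. We have shown that from a pause every optimal policy performs rounds one at a time, without interruption, until none remain. It then settles the strands in the order $1,\ldots,N$. In particular, at a pause with no rounds left,
\begin{equation}\label{eq:terminal}
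V=R_0+\sum_iA_i,\qquad R_0:=-B\sum_{i=1}^Ni\beta^{i-1}-\frac{\beta^N(N+1)B}{1-\beta}.
\end{equation}
At any other pause, only strands with a round left can be optimal. For such a strand, $Q_i$ is the recursive value of its next full round followed by $V$.

Put $\lambda^*:=\iota\,(B+\Phi_\infty(0))$. We fix $B$ large enough for the conclusions above, and also large enough that the actual indices exceed $\lambda^*$ at steps $1,\ldots,J$ and lie below $\lambda^*$ at settlements. This is possible because $\lambda^*-\iota B$ does not depend on $B$.

\medskip\noindent\emph{Step 5: The rule is implemented.}
Define $R_{k+1}:=B+\Phi_k(0)+\delta R_k$ for $0\le k\le J-2$. Consider a pause with $r\le J-1$ rounds left in total, and let $\chi_h$ be the current value of $\chi$ in strand $h$. Put
\[
\bar V:=R_r+\delta^r\sum_hA_h+\eta\sum_h\chi_h .
\]
For $r=0$, this equals $V$ by \eqref{eq:terminal}.

Let $r=k+1$. Suppose strand $i$ performs a round and $\bar V$ is received afterwards. The terms in $\chi'$ cancel, and the discounted total along $(a_1,\ldots,a_J)$ is
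\[
B+\delta R_k+\delta^{k+1}\sum_hA_h+\eta\chi_i+\delta\eta\sum_{h\ne i}\chi_h
+\sum_{j=1}^J\beta^j\bigl(e_j+\theta_jd_j+\delta^kw_j\bigr)(a_j).
\]
By Lemma~\ref{lem:round}, the recursive value is $\bar V-L_i$, where $\bar V$ is evaluated at the current pause and
\begin{equation}\label{eq:loss}
L_i:=\bigl[\Phi_k(0)-\Phi_k(\theta)\bigr]+(1-\delta)\eta\sum_{h\ne i}\chi_h .
\end{equation}
Both terms are nonnegative, by \eqref{eq:penalty}. Induction on $r$, using Step 4 and monotonicity, gives $V\le\bar V$ at all pauses. It also gives $Q_i\le\bar V-L_i$ for each strand with a round left.

Call a pause \emph{regular} if at most one strand has $\chi_h=1$. A regular pause with $r\ge1$ is of one of two kinds.
\begin{itemize}
\item All strands are at junctions, with labels $\xi$. Then $k+1=\ell(\xi)$. Since $\ell$ is injective, \eqref{eq:penalty} gives $L_{\pi(\xi)}=0$ and $L_i=\eta$ for every other strand with a round left.
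\item Exactly one strand $i$ is in the middle of a stage. Its next round has $\theta=0$, so $L_i=0$. Every other strand $h$ with a round left has $L_h\ge(1-\delta)\eta>0$.
\end{itemize}
In both cases exactly one strand has zero loss, and its round leads to a regular pause along every branch. A second induction on $r$ shows that $V=\bar V$ at regular pauses and that the zero-loss strand is the only optimal one. Together with Step 4, this proves that the strands implement $\pi$.

\medskip\noindent\emph{Step 6: All nonterminal junctions have index $\lambda^*$.}
Consider one strand at price $\lambda^*$, and put $M:=\lambda^*/(1-\beta)$. Then $M=B+\Phi_\infty(0)+\delta M$. We claim that $V^{\lambda^*}=M+\eta\chi$ at settlements and at step $0$ of every round.

At settlements this holds because their indices are below $\lambda^*$. Suppose it holds at the states that follow a given round. The indices at steps $1,\ldots,J$ exceed $\lambda^*$, so $V^{\lambda^*}=TV^{\lambda^*}$ at those steps. Lemma~\ref{lem:round} then gives, at step $0$,
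\[
TV^{\lambda^*}=B+\Phi_\infty(\theta)+\eta\chi+\delta M=M+\eta\chi ,
\]
where we used $\Phi_\infty(\theta)=\Phi_\infty(0)$ from \eqref{eq:penalty}. This is at least $M$, so the claim follows by backward induction. At a nonterminal junction $\chi=0$, and hence $TV^{\lambda^*}=M$. By Lemma~\ref{lem:basic}(b), its index is $\lambda^*$.

\medskip\noindent\emph{Step 7: Prescribing the indices.}
Work backward through the local histories of strand $i$. At each junction $x$ labelled $\xi_i\ne\dagger$, put $\lambda:=\lambda^*+\varepsilon\sigma_i(\xi_i)$ and reset its utility to
\[
u(x):=\frac{\lambda}{1-\beta}-\beta\rho^x(V^\lambda).
\]
The right-hand side involves only later states, whose utilities have already been fixed. By Lemma~\ref{lem:basic}(b), the index of $x$ is now $\lambda$, and resetting earlier states does not alter it.

By Lemma~\ref{lem:basic}(a) and (c), the new utilities are continuous in $\varepsilon$. By Step 6, they equal the old ones at $\varepsilon=0$. Implementation of $\pi$ amounts to finitely many strict inequalities among the $Q_i$, and the margin in \eqref{eq:ranked} is uniform in $\lambda$. Both implementation and the ranking of branches therefore persist for small $\varepsilon>0$.

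Finally, add $(N+1)B$ to all utilities and to $\lambda^*$. This changes no choice or ranking, and it raises all indices by that amount. The absorbing states now have utility zero, so the strands are stopped.
\end{proof}

\section{Proofs for Special Cases}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
If such a $p^*$ exists, it attains the minimum in \eqref{eq:var} for every $v\in K$, so the type is flat.

Conversely, suppose $\rho(v)=\bar p\cdot v$ on $K$. Let $p^*$ be a minimizer in \eqref{eq:var} at some point of $K^\circ$. The affine function $v\mapsto(p^*-\bar p)\cdot v+\alpha(p^*)$ is nonnegative on $K$ and vanishes at that interior point, so it is identically zero. Hence $p^*=\bar p$ and $\alpha(p^*)=0$. If $\alpha(p)<\infty$ and $v\in K$, then $t\,p^*\cdot v\le t\,p\cdot v+\alpha(p)$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ gives $p\cdot v\ge p^*\cdot v$.

The multiplier aggregator has penalty $\kappa\sum_ap(a)\log(p(a)/q(a))$, which is finite everywhere and zero only at $q$. So $p^*$ would have to be $q$. But $K$ contains a nonconstant $v$, and a point mass $p$ at a minimizer of $v$ has $p\cdot v<q\cdot v$.
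\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:choquet}]
The set function $\nu(E):=\rho(\1_E)$ is a normalized capacity. Given a total order, relabel the branches so that $1\prec\cdots\prec n$. Every $v\in K$ can be written as
\[
v=v(1)\1+\sum_{a=2}^n\bigl(v(a)-v(a-1)\bigr)\1_{\{a,\ldots,n\}},
\]
and the indicators in this expression belong to $K$. So $\rho$ is linear on $K$ if and only if
\[
\rho(v)=v(1)+\sum_{a=2}^n\bigl(v(a)-v(a-1)\bigr)\nu(\{a,\ldots,n\})\qquad\text{for all }v\in K .
\]
This is the formula for the Choquet integral. The cones of the total orders cover $\R^n$, which proves the first assertion. The others follow from Theorem~\ref{thm:dich}, with $\mathcal T$ consisting of $\rho$ paired with every total order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:app}]
At an absorbing state $y$ we have $V^\lambda(y)=\max\{u(y),\lambda\}/(1-\beta)$. The successors in a Pandora strand are therefore totally ranked by their utilities, and a Choquet aggregator is flat for this order.

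In any strand, $V^\lambda\le\max\{\max u,\lambda\}/(1-\beta)$. So in a good-news strand the absorbing successor, call it branch $2$, ranks above branch $1$. If $\rho$ is positively homogeneous and $v(1)\le v(2)$, then
\[
\rho(v)=v(1)+\bigl(v(2)-v(1)\bigr)\rho(0,1),
\]
which is linear. All types are thus flat, and Theorems~\ref{thm:dich}(i) and~\ref{thm:index}(i) apply.
\end{proof}

\end{document}
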